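# Convergence Rates of the Greedy Reduced Basis Method for a Nonsmooth Semilinear Elliptic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the greedy reduced basis method for $-c(\mu)\Delta y+a(\mu)\max\{0,y\}=f(\mu)$ with $p$ parameters on a bounded domain in $\mathbb R^d$. The known fill distance estimate gives at best the order $\ell^{-1/p}$ for $\ell$ basis functions. For $d\le3$ and data of class $C^{1,1}$ in the parameter, we prove the order $\ell^{-2/p}$, except for $(p,d)=(1,3)$, where the order is $\ell^{-11/6}$. The bounds hold on any compact training set, uniformly in the Galerkin space and without any condition on the zero sets of the states. Both exponents are optimal in the worst case over the data. We also give rates for smoother data and for $d\ge4$, with matching lower bounds in some of these cases.

**Keywords:** Nonsmooth semilinear elliptic equations, reduced basis method, greedy algorithm, Kolmogorov width, a-priori error estimates.

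## 1 Introduction

This paper concerns the parametrized nonsmooth partial differential equation (PDE)

$$c(\mu)(\nabla y_\mu,\nabla\varphi)+a(\mu)(y_\mu^+,\varphi)=\langle f(\mu),\varphi\rangle\quad\text{for all }\varphi\in W,\tag{1}$$

where $y^+:=\max\{0,y\}$ and the state $y_\mu$ belongs to a closed subspace $W$ of $V:=H_0^1(\Omega)$. Typically, $W$ is a finite element (FE) space or $V$ itself. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ and set $\|v\|_V:=\|\nabla v\|$. The following hypotheses are in force throughout.

**Assumption 1.1.**

1) *$\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain,*
2) *the parameter set $\mathcal P$ is a nonempty compact subset of a closed cube $Q\subset\mathbb R^p$,*
3) *for an integer $k\ge1$, the maps $a,c\colon Q\to\mathbb R$ and $f\colon Q\to V'$ are of class $C^{k-1,1}$, with norms at most $M$,*
4) *$a\ge0$ and $c\ge1/M$ on $Q$.*

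Equation (1) is a model constraint in nonsmooth optimal control. Its solution operator is Lipschitz continuous but in general not differentiable, cf. [5]. Bernreuther, Müller and Volkwein [3] analyzed the reduced basis (RB) method for (1) with Lipschitz data. Their convergence theorem [3, Theorem 2.7] bounds the RB error by $\mathcal O(h_\ell)$, where $h_\ell$ is the fill distance of the $\ell$ snapshot parameters in $\mathcal P$. If $\mathcal P$ has interior points, this is at best $\mathcal O(\ell^{-1/p})$. Later work treats multiobjective and parabolic problems, see [2], but we know of no better a-priori rate for (1). Width estimates for holomorphic solution maps [6, 10] do not apply to the max term.

Our aim is to find the rate of the greedy algorithm used in [3]. For $d\le3$ and arbitrary $W$, and for $W=V$ in every dimension, we prove that its error on the training set, which may be all of $\mathcal P$, is $\mathcal O(\ell^{-\alpha})$ with

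$$\alpha=\min\Big\{\frac kp,\ \beta(p,d)\Big\},\qquad \beta(p,d):=\frac1d+\max\Big\{\frac3{2p},\frac1d\Big\}.\tag{2}$$

If $k\le p\,\beta(p,d)$ or $p\in\{1,d\}$, no choice of linear spaces achieves a better exponent in the worst case over the data. This determines the rate for $k=2$, $d\le3$ and all $p$. For $d\ge4$ and arbitrary $W$, we obtain a weaker bound whose exponent still exceeds $1/p$ when $k\ge2$.

Compared with [3, Theorem 2.7], the improvement uses one more derivative of the data and the greedy choice of snapshots. Neither can simply be dropped. For $k=1$, the exponent $1/p$ is optimal. For $p=1$ and snapshots chosen independently of the data, the order $h_\ell$ is optimal even among affine data.

The exponent $3/2$ is familiar from ridge functions. Siegel and Xu [15] showed that the functions $(\omega\cdot x+b)^+$, with $|\omega|=1$ and $b$ in a suitable interval, have $L^2$-widths of order $n^{-3/(2d)}$. Matoušek [11, Lemma 6] and Siegel [14, Lemma 1] constructed nets adapted to arbitrary families of hyperplanes. These arguments use that the function inside the max is affine, whereas $y_\mu$ is only given implicitly. We instead bound the linearization error of the max term by the increments of a monotone map on $\mathbb R^p$, and then use Minty's change of variables [12], in the spirit of Dudley's approximation of convex bodies [8]. The passage from widths to greedy rates is due to Binev et al. [4] and DeVore, Petrova and Wojtaszczyk [7].

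Section 2 contains the upper bounds and their application to the control problem of [3]. Section 3 contains the lower bounds, and Section 4 lists the cases that remain open.

## 2 RB Convergence for the State Equation

We first estimate the Kolmogorov widths

$$d_n(\mathcal F)_X:=\inf_{\dim Y\le n}\ \sup_{v\in\mathcal F}\operatorname{dist}_X(v,Y)$$

of the sets $\mathcal M:=\{y_\mu\mid\mu\in Q\}$ and $\mathcal M^+:=\{y_\mu^+\mid\mu\in Q\}$, and then transfer the result to the RB method. The state $y_\mu$ exists and is unique, since (1) characterizes the minimizer of a continuous, strongly convex functional. Unless stated otherwise, constants $C$ and $\mathcal O$-terms depend only on $\Omega$, $Q$, $k$ and $M$. In particular, they do not depend on $W$.

### 2.1 Linearization and Reduction to the Max Term

Set $\lambda_\mu:=a(\mu)/c(\mu)\in[0,M^2]$ and $F_\mu:=f(\mu)/c(\mu)$. We call a measurable function $b\colon\Omega\to[0,M^2]$ a *potential*. For $\psi\in V'$, let $G_b\psi\in W$ be the solution $z$ of

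$$(\nabla z,\nabla\varphi)+(bz,\varphi)=\langle\psi,\varphi\rangle\quad\text{for all }\varphi\in W,$$

and put $G:=G_0$. The operator $G_b\colon V'\to V$ has norm at most one and is symmetric on $L^2(\Omega)$. It satisfies

$$G_b\psi=G\psi-G(bG_b\psi)=G\psi-G_b(bG\psi).\tag{3}$$

For $\mu,\nu\in Q$, we define

$$\chi_\mu:=\mathbb 1_{\{y_\mu>0\}},\qquad R_\mu:=G_{\lambda_\mu\chi_\mu},\qquad r_{\mu\nu}:=(\chi_\nu-\chi_\mu)y_\nu.$$

Operators of the form $R_\mu$ appear as generalized derivatives in [5]. Distinguishing the signs of $y_\mu$ and $y_\nu$ gives

$$\begin{gathered}y_\nu^+-y_\mu^+=\chi_\mu(y_\nu-y_\mu)+r_{\mu\nu},\qquad0\le r_{\mu\nu}\le|y_\nu-y_\mu|,\\ r_{\mu\nu}+r_{\nu\mu}=(\chi_\nu-\chi_\mu)(y_\nu-y_\mu).\end{gathered}\tag{4}$$

The Lipschitz estimate in the next lemma is known from [3, Proposition 2.2].

**Lemma 2.1.** *Let $\mu,\nu\in Q$ and $\eta:=\nu-\mu$. Then $\|y_\mu\|_V\le C$ and $\|y_\nu-y_\mu\|_V\le C|\eta|$. If $k\ge2$, the linear maps*

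$$\Phi_\mu\colon\mathbb R^p\to V',\qquad\Phi_\mu\eta:=F_\mu'\eta-(\lambda_\mu'\eta)\,y_\mu^+,$$

*are bounded by $C$ and $C$-Lipschitz in $\mu$. In that case, there is a potential $b$, depending on $\mu$ and $\nu$, such that in $V$*

$$y_\nu-y_\mu=G_b\Phi_\mu\eta+\mathcal O(|\eta|^2),\tag{5}$$

$$y_\nu-y_\mu=R_\mu\Phi_\mu\eta-\lambda_\mu R_\mu r_{\mu\nu}+\mathcal O(|\eta|^2).\tag{6}$$

*Proof.* Testing (1) with $y_\mu$ gives the first bound. Let $z:=y_\nu-y_\mu$ and $\psi:=F_\nu-F_\mu-(\lambda_\nu-\lambda_\mu)y_\nu^+$. Then

$$(\nabla z,\nabla\varphi)+\lambda_\mu(y_\nu^+-y_\mu^+,\varphi)=\langle\psi,\varphi\rangle\quad\text{for all }\varphi\in W.$$

We have $y_\nu^+-y_\mu^+=\theta z$ with a measurable $\theta\colon\Omega\to[0,1]$. Hence $z=G_b\psi$ for $b:=\lambda_\mu\theta$, and $\|z\|_V\le\|\psi\|_{V'}\le C|\eta|$. Using (4) instead, we get $z=R_\mu(\psi-\lambda_\mu r_{\mu\nu})$. For $k\ge2$, the bounds just proved imply the assertions on $\Phi_\mu$ and $\|\psi-\Phi_\mu\eta\|_{V'}\le C|\eta|^2$. This yields (5) and (6). □

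Let $\sigma_1\le\sigma_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. Comparison with a cube containing $\Omega$ shows that $\sigma_m\ge m^{2/d}/C$. The projection $\Pi_n$ onto the first $n$ eigenfunctions therefore satisfies

$$\|v-\Pi_nv\|_{V'}\le Cn^{-1/d}\|v\|,\qquad\|v-\Pi_nv\|\le Cn^{-1/d}\|v\|_V.\tag{7}$$

We combine this with the standard multiplicativity argument for widths, cf. [13].

**Lemma 2.2.** *For all $n\ge1$,*

1) $d_{3n}(\mathcal M)_V\le C\big(d_n(f(Q))_{V'}+n^{-1/d}d_n(\mathcal M^+)_{L^2}\big)$,
2) $d_n(f(Q))_{V'}\le Cn^{-k/p}$,
3) $d_n(\mathcal M^+)_{L^2}\le C\min\{n^{-1/p},n^{-1/d}\}$.

*Proof.* 1) Let $Z\subset V'$ and $Y\subset L^2(\Omega)$ have dimension at most $n$. Applying (7) to the error of the best approximation of $y_\mu^+$ in $Y$, we obtain

$$\operatorname{dist}_{V'}(y_\mu^+,Y+\operatorname{ran}\Pi_n)\le Cn^{-1/d}\operatorname{dist}_{L^2}(y_\mu^+,Y).$$

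Since $y_\mu=G\big(f(\mu)/c(\mu)-\lambda_\mu y_\mu^+\big)$, the space $G(Z+Y+\operatorname{ran}\Pi_n)$ gives the estimate.

2) Divide $Q$ into $m^p$ congruent cubes and use a Taylor polynomial of degree $k-1$ on each. The error is at most $Cm^{-k}$, and the coefficients span a space of dimension at most $Cm^p$.

3) The map $\mu\mapsto y_\mu^+$ is $C$-Lipschitz into $L^2(\Omega)$, so the first bound follows as in 2). The second follows from (7) and $\|y_\mu^+\|_V\le\|y_\mu\|_V$. □

### 2.2 Approximation of the Max Term

The main task is to improve $n^{-1/p}$ in Lemma 2.2-3) to $n^{-3/(2p)}$. The obstacle is the nonlocal term $R_\mu r_{\mu\nu}$ in (6), which contains the very remainder that we want to estimate. The following weights allow us to absorb it.

**Lemma 2.3.** *Let $k\ge2$, and let $d\le3$ or $W=V$. There are a partition of $Q$ into at most $C$ sets $T_j$ and functions $w_\mu,u_\mu\in L^2(\Omega)$ of norm at most $C$, both $C$-Lipschitz in $\mu$ on each $T_j$, such that $w_\mu\ge0$ and, almost everywhere,*

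$$|G_b\Phi_\mu\eta|\le|\eta|\,w_\mu\quad\text{for each potential }b\text{ and each }\eta\in\mathbb R^p,\tag{8}$$

$$\lambda_\mu R_\mu v_\mu\le\tfrac12w_\mu,\quad\text{where }v_\mu:=w_\mu\chi_\mu-u_\mu.\tag{9}$$

*Proof.* Let $g_\mu:=\sum_{i=1}^p|G\Phi_\mu\mathbf e_i|$, where $\mathbf e_i$ are the unit vectors. By Lemma 2.1, $g_\mu$ is bounded and Lipschitz in $\mu$ with values in $L^2(\Omega)$. Moreover, $|G\Phi_\mu\eta|\le|\eta|g_\mu$.

*Case $W=V$.* The weak maximum principle and (3) give $0\le G_bv\le Gv$ for $0\le v\in L^2(\Omega)$. By the second identity in (3), the function $w_\mu:=g_\mu+M^2Gg_\mu$ satisfies (8). With $u_\mu:=w_\mu$, we have $v_\mu\le0$ and hence $R_\mu v_\mu\le0$. The trivial partition suffices.

*Case $d\le3$.* On $L^2(\Omega)$, the operator $G$ is compact and symmetric, with $0\le(Gv,v)\le\|v\|_{V'}^2$. By the min-max principle, its positive eigenvalues $s_1\ge s_2\ge\dots$ satisfy $s_m\le1/\sigma_m$. Let $e_m$ be corresponding orthonormal eigenfunctions and set

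$$\kappa:=\Big(\sum_ms_m^{7/4}e_m^2\Big)^{1/2}.$$

Then $\|\kappa\|^2\le C\sum_mm^{-7/(2d)}\le C$, because $d\le3$. The Cauchy–Schwarz and Hölder inequalities give, for $v\in L^2(\Omega)$,

$$|Gv|\le\kappa\Big(\sum_ms_m^{1/4}(v,e_m)^2\Big)^{1/2}\le\kappa\,\|v\|^{3/4}\|v\|_{V'}^{1/4}.\tag{10}$$

Together with the first identity in (3), this implies

$$|G_b\psi|\le|G\psi|+C\kappa\|\psi\|_{V'}\quad\text{for }\psi\in V'.\tag{11}$$

Thus (8) holds for $w_\mu:=g_\mu+C_1\kappa$ with a sufficiently large $C_1\ge1$.

The functions $w_\mu\chi_\mu$ lie in a ball of radius $C$ in $L^2(\Omega)$, and this ball is totally bounded in $V'$. Given $\varepsilon>0$, we can therefore partition $Q$ into nonempty sets $T_j$ such that each set $\{w_\mu\chi_\mu\mid\mu\in T_j\}$ has $V'$-diameter at most $\varepsilon$. Their number is bounded in terms of $\varepsilon$, $\Omega$ and the radius only.

Fix $\mu_j\in T_j$ and put $u_\mu:=w_{\mu_j}\chi_{\mu_j}$ for $\mu\in T_j$. Then $\|v_\mu\|\le C$ and $\|v_\mu\|_{V'}\le\varepsilon$, so (10) and (11) yield

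$$\lambda_\mu|R_\mu v_\mu|\le C(\varepsilon^{1/4}+\varepsilon)\kappa$$

with $C$ independent of $\varepsilon$. Since $\kappa\le w_\mu$, a fixed small $\varepsilon$ gives (9). □

**Proposition 2.4.** *Let $k\ge2$, and let $d\le3$ or $W=V$. For each $\delta\in(0,1]$, there is a partition of $Q$ into at most $C\delta^{-p}$ sets such that any two points $\mu,\nu$ of the same set satisfy*

$$|\nu-\mu|\le\delta,\qquad\|r_{\mu\nu}\|\le C\delta^{3/2}.\tag{12}$$

*Moreover, $d_n(\mathcal M^+)_{L^2}\le Cn^{-3/(2p)}$ for all $n\ge1$.*

*Proof.* Let $\mu,\nu$ belong to the same set $T_j$ of Lemma 2.3. We write $\eta:=\nu-\mu$, $z:=y_\nu-y_\mu$ and

$$\rho:=(w_\mu,r_{\mu\nu}+r_{\nu\mu})\ge0.$$

By (4) and the Lipschitz continuity of $w$, $u$ and $y$ on $T_j$,

$$(v_\nu-v_\mu,z)=\rho+\big((w_\nu-w_\mu)\chi_\nu-(u_\nu-u_\mu),z\big)=\rho+\mathcal O(|\eta|^2).\tag{13}$$

Let $\xi_\mu\in\mathbb R^p$ be the vector with components $(v_\mu,R_\mu\Phi_\mu\mathbf e_i)$, so that $|\xi_\mu|\le C$. We test (6) with $v_\mu$, and we test (6) with $v_\nu$ after exchanging $\mu$ and $\nu$. By the symmetry of $R_\mu$ and $R_\nu$,

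$$\begin{aligned}(v_\mu,z)&=\xi_\mu\cdot\eta-(\lambda_\mu R_\mu v_\mu,r_{\mu\nu})+\mathcal O(|\eta|^2),\\(v_\nu,z)&=\xi_\nu\cdot\eta+(\lambda_\nu R_\nu v_\nu,r_{\nu\mu})+\mathcal O(|\eta|^2).\end{aligned}$$

We subtract these identities and use (13), (9) and the nonnegativity of the remainders. This gives

$$\rho\le(\xi_\nu-\xi_\mu)\cdot\eta+\tfrac12(w_\mu,r_{\mu\nu})+\tfrac12(w_\nu,r_{\nu\mu})+C|\eta|^2.$$

Since $\|r_{\nu\mu}\|\le C|\eta|$, replacing $w_\nu$ by $w_\mu$ changes the right-hand side by $\mathcal O(|\eta|^2)$. Hence $\rho/2\le(\xi_\nu-\xi_\mu)\cdot\eta+C_2|\eta|^2$ for a constant $C_2$. With $\zeta_\mu:=\xi_\mu+(C_2+1)\mu$, we arrive at the monotonicity estimate

$$|\eta|^2+\tfrac12\rho\le(\zeta_\nu-\zeta_\mu)\cdot\eta.\tag{14}$$

All vectors $\zeta_\mu$ lie in a ball of radius $C$ in $\mathbb R^p$. Partition this ball into at most $C\delta^{-p}$ sets of diameter at most $\delta$, and intersect their preimages under $\zeta$ with the sets $T_j$. If $\mu,\nu$ lie in one of the resulting sets, then (14) gives $|\eta|\le\delta$ and $\rho\le2\delta^2$. By (4), (5) and (8),

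$$\|r_{\mu\nu}\|^2\le(r_{\mu\nu},|z|)\le|\eta|\,(w_\mu,r_{\mu\nu})+C|\eta|^2\|r_{\mu\nu}\|\le\delta\rho+C\delta^3\le C\delta^3.$$

This proves (12).

Finally, choose one point $\mu$ in each nonempty set of the partition. For every $\nu$ in that set, (4), (6) and (12) imply

$$\|y_\nu^+-y_\mu^+-\chi_\mu R_\mu\Phi_\mu(\nu-\mu)\|\le C\delta^{3/2}.$$

So $p+1$ functions per set, at most $C\delta^{-p}$ in total, span a space that approximates $\mathcal M^+$ within $C\delta^{3/2}$. □

### 2.3 RB Analysis of the Greedy Method

For a closed subspace $V_\ell\subset W$, let $y_\mu^\ell$ be the solution of (1) with $W$ replaced by $V_\ell$. Its residual $\mathrm{Res}_\mu^\ell\in W'$ is given by

$$\langle\mathrm{Res}^\ell_\mu,\varphi\rangle:=\langle f(\mu),\varphi\rangle-c(\mu)(\nabla y^\ell_\mu,\nabla\varphi)-a(\mu)((y^\ell_\mu)^+,\varphi).$$

As in [3], the error indicator $\mathcal E_\ell(\mu)$ is either the true error $\|y_\mu-y_\mu^\ell\|_V$ or the residual estimator $M\|\mathrm{Res}_\mu^\ell\|_{W'}$. Both are continuous in $\mu$.

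**Algorithm 1** (greedy method, cf. [3, Algorithm 1]). Fix a nonempty compact training set $\mathcal P_{\rm train}\subset\mathcal P$ and set $V_0:=\{0\}$. For $\ell=0,1,\dots$, choose a maximizer $\mu_{\ell+1}$ of $\mathcal E_\ell$ over $\mathcal P_{\rm train}$ and set $V_{\ell+1}:=V_\ell+\operatorname{span}\{y_{\mu_{\ell+1}}\}$.

We write $h_{\rm train}:=\sup_{\mu\in\mathcal P}\operatorname{dist}(\mu,\mathcal P_{\rm train})$. That the estimator bounds the error was shown in [3, Proposition 2.4]. We also need the converse and a Céa estimate.

**Lemma 2.5.** *For every closed subspace $V_\ell\subset W$ and every $\mu\in Q$, both indicators satisfy*

$$\operatorname{dist}_V(y_\mu,V_\ell)\le\|y_\mu-y_\mu^\ell\|_V\le\mathcal E_\ell(\mu)\le C\operatorname{dist}_V(y_\mu,V_\ell).$$

*Proof.* With $e:=y_\mu-y_\mu^\ell$, we have

$$\langle\mathrm{Res}_\mu^\ell,\varphi\rangle=c(\mu)(\nabla e,\nabla\varphi)+a(\mu)(y_\mu^+-(y_\mu^\ell)^+,\varphi)\quad\text{for }\varphi\in W.$$

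Hence $\|\mathrm{Res}_\mu^\ell\|_{W'}\le C\|e\|_V$. The max term is monotone and the residual vanishes on $V_\ell$, so

$$M^{-1}\|e\|_V^2\le\langle\mathrm{Res}_\mu^\ell,e\rangle\le\|\mathrm{Res}_\mu^\ell\|_{W'}\operatorname{dist}_V(y_\mu,V_\ell).$$

Together with $\operatorname{dist}_V(y_\mu,V_\ell)\le\|e\|_V$, these two estimates imply the assertion. □

**Theorem 2.6.** *Let Assumption 1.1 hold and let $W\subset V$ be a closed subspace. Set $\alpha:=\min\{k/p,\gamma\}$, where*

$$\gamma:=\begin{cases}\dfrac1d+\max\Big\{\dfrac3{2p},\dfrac1d\Big\}=\beta(p,d)&\text{if }k\ge2\text{ and }(d\le3\text{ or }W=V),\\[3mm]\dfrac1d+\max\Big\{\dfrac1p,\dfrac1d\Big\}&\text{otherwise.}\end{cases}$$

*Then $d_n(\mathcal M)_V\le Cn^{-\alpha}$ for $n\ge1$, and Algorithm 1 with either indicator satisfies*

$$\sup_{\mu\in\mathcal P}\|y_\mu-y_\mu^\ell\|_V\le C\big(\ell^{-\alpha}+h_{\rm train}\big)\quad\text{for all }\ell\ge1.\tag{15}$$

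*For the supremum over $\mathcal P_{\rm train}$, the term $h_{\rm train}$ can be omitted. The constant depends only on $\Omega$, $Q$, $k$ and $M$. If $f(Q)$ spans a finite-dimensional space, then $\alpha$ can be replaced by $\gamma$, with $C$ also depending on that dimension.*

*Proof.* The width estimates follow from Lemma 2.2 and Proposition 2.4. In the finite-dimensional case, $d_n(f(Q))_{V'}$ vanishes once $n$ reaches that dimension.

For the greedy method, we use the following result [7, Corollary 3.3(ii)]. Let $\mathcal F$ be a compact subset of the unit ball of a Hilbert space with $d_n(\mathcal F)\le C_0n^{-\alpha}$ for $n\ge1$, where $C_0\ge1$. Suppose that $V_0=\{0\}$ and that $V_{\ell+1}$ arises from $V_\ell$ by adding an element of $\mathcal F$ whose distance from $V_\ell$ is at least $\theta\max_{v\in\mathcal F}\operatorname{dist}(v,V_\ell)$, where $0<\theta\le1$. Then

$$\max_{v\in\mathcal F}\operatorname{dist}(v,V_\ell)\le2^{5\alpha+1}\theta^{-2}C_0\,\ell^{-\alpha}.$$

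By Lemma 2.5, this applies with $\theta=1/C$ to $\{y_\mu\mid\mu\in\mathcal P_{\rm train}\}$, after a fixed scaling. Using Lemma 2.5 again, we obtain

$$\|y_\mu-y_\mu^\ell\|_V\le\mathcal E_\ell(\mu)\le C\ell^{-\alpha}\quad\text{for }\mu\in\mathcal P_{\rm train}.$$

By Lemma 2.1 for the spaces $W$ and $V_\ell$, both $y_\mu$ and $y_\mu^\ell$ are $C$-Lipschitz in $\mu$. Passing to a nearest training parameter gives (15). □

In particular, the indicator falls below a tolerance $\varepsilon\le1$ on the training set after at most $C\varepsilon^{-1/\alpha}$ steps, independently of the mesh and the training set. For the state equation of the control problem in [3], homogeneity removes one parameter.

**Corollary 2.7.** *Let $a\ge0$ and $c>0$ be constant, and let $f(\mu)=\mathcal B\mu$ with a linear map $\mathcal B\colon\mathbb R^p\to V'$, $p\ge2$. If $d\le3$ or $W=V$, then the estimates of Theorem 2.6 hold with $\alpha=\beta(p-1,d)$.*

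*Proof.* Enlarge $Q$ so that it is centered at the origin. Since $y_{t\mu}=ty_\mu$ for $t\ge0$, every state has the form $ty_\mu$ with $t\in[0,1]$ and $\mu\in\partial Q$. On each of the $2p$ faces, the finite-dimensional case of Theorem 2.6 applies with $p-1$ parameters. The sum of the resulting spaces gives the width estimate, and the greedy estimate follows as before. □

**Remark 2.8.** Summing spaces also covers Lipschitz data that satisfy Assumption 1.1 separately on finitely many cubes covering $Q$. This includes [3, Example 2.2], where $(p,d)=(1,2)$ and the data are piecewise polynomial in $\mu$. Corollary 2.7 includes [3, Example 2.1], where $p=d=2$. For the Galerkin scheme without mass lumping, we obtain the order $\ell^{-2}$ on the training set in both examples. The fill distance estimate gives at best $\ell^{-1}$ and $\ell^{-1/2}$, respectively.

## 3 Lower Bounds for the State Equation

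We now show to what extent Theorem 2.6 is optimal. In this section, $W=V$ and $\mathcal P=Q$, and constants depend only on $\Omega$, $p$ and $k$. An affine change of parameters lets us choose the cube $Q$ freely. We fix a closed cube $K\subset\Omega$ and a cutoff $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $K$.

### 3.1 Optimality of the Exponents

For one parameter, the value of $\mu$ at which $y_\mu(x)$ changes sign can be prescribed as a function of $x$. Below, $\mathbf 1$ denotes the constant function.

**Lemma 3.1.** *Let $Q=[0,1]$, and let $\tau\colon\Omega\to[0,1]$ be $L$-Lipschitz and vanish outside $\operatorname{supp}\vartheta$. Put $b_s:=\mathbb 1_{\{\tau<s\}}$ and $z_s:=G_{b_s}\mathbf 1$. Then $0<z_s\le C$ in $\Omega$ and $z_s\ge1/C$ on $K$. Moreover, there is $f_0\in V'$ with $\|f_0\|_{V'}\le C(1+L)$ such that the states for*

$$a=c=1,\qquad f(\mu)=f_0+\mu\mathbf 1\tag{16}$$

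*are $y_\mu(x)=\int_{\tau(x)}^\mu z_s(x)\,\mathrm ds$. In particular, $y_\mu(x)$ has the sign of $\mu-\tau(x)$.*

*Proof.* The maximum principle gives $0<G_1\mathbf 1\le z_s\le G\mathbf 1\le C$, and $G_1\mathbf 1$ is continuous in $\Omega$. Since $|\Delta z_s|\le C$, interior estimates [9] show that $|\nabla z_s|\le C$ in a fixed neighborhood of $\operatorname{supp}\vartheta$. The family $z_s$ is pointwise nonincreasing in $s$ and left-continuous with values in $V$. Its integrals over fixed intervals can thus be taken either pointwise or in $V$.

The function $Y_0(x):=-\int_0^{\tau(x)}z_s(x)\,\mathrm ds$ is Lipschitz with compact support, and $|\nabla Y_0|\le C(1+L)$. Put $f_0:=-\Delta Y_0$ and $Y_\mu:=Y_0+\int_0^\mu z_s\,\mathrm ds\in V$. Positivity of $z_s$ implies $Y_\mu^+=\int_0^\mu b_sz_s\,\mathrm ds$. Therefore

$$-\Delta Y_\mu+Y_\mu^+=f_0+\int_0^\mu(-\Delta z_s+b_sz_s)\,\mathrm ds=f_0+\mu\mathbf 1,$$

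and $Y_\mu=y_\mu$ by uniqueness. □

It suffices to prescribe $\tau$ on a subset of $K$. We can then take a Lipschitz extension, truncate it to $[0,1]$ and multiply it by $\vartheta$.

We also use that an orthogonal projection $P$ of rank at most $n$ satisfies

$$\sum_j\|Pe_j\|^2\le n\quad\text{for every orthonormal family }(e_j)\tag{17}$$

in a Hilbert space. Hence a set containing $2n$ orthogonal vectors of norm at least $\varepsilon$ has $n$-width at least $\varepsilon/\sqrt2$. The first and third constructions below use standard devices, namely disjoint bumps and Fourier analysis of translates, cf. [1, 13, 15].

**Theorem 3.2.** *Let $W=V$ and $k\ge1$. In each of the following cases and for each $n\ge1$, there are data satisfying Assumption 1.1 with $M\le C$ for which the stated bound holds.*

1) *For arbitrary $p$ and $d$: $\ d_n(\mathcal M)_V\ge C^{-1}n^{-k/p}$.*
2) *For $p=1$: $\ d_n(\mathcal M)_V\ge C^{-1}n^{-3/2-1/d}$. The data have the affine form (16).*
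3) *For $p=d$: $\ d_n(\mathcal M)_V\ge C^{-1}n^{-5/(2d)}$. Here $a=c=1$, and $f$ is smooth and independent of $n$.*

*Proof.* 1) Let $Q=[0,1]^p$ and let $m$ be minimal with $m^p\ge2n$. Divide $Q$ into $m^p$ congruent cubes with centers $\mu_j$. Choose $V$-orthonormal functions $\psi_j$ and $\phi\in C_c^\infty((-\frac12,\frac12)^p)$ with $\phi(0)=1$. Set

$$y_\mu:=m^{-k}\sum_j\phi(m(\mu-\mu_j))\psi_j,\qquad a=0,\quad c=1,\quad f(\mu):=-\Delta y_\mu.$$

The derivatives of $f$ up to order $k$ are bounded independently of $m$. Since $y_{\mu_j}=m^{-k}\psi_j$, the bound follows from (17).

2) Let $N:=m^d\ge8n$. Divide $K$ into $N$ congruent cubes, indexed in the natural way by $j\in\{0,\dots,m-1\}^d$. Let $K_j$ be the concentric open cubes of half the side length, and prescribe

$$\tau=t_j:=j_1m^{-1}+j_2m^{-2}+\dots+j_dm^{-d}\quad\text{on }K_j.$$

The $t_j$ are the distinct numbers $0,1/N,\dots,(N-1)/N$. Furthermore,

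$$|t_i-t_j|\le d\,|i-j|_\infty/m\le C\operatorname{dist}(K_i,K_j),$$

so Lemma 3.1 applies with $L\le C$. With $\delta:=1/(2N)$, we consider for $j\ne0$ the second differences

$$D_j:=y_{t_j+\delta}-2y_{t_j}+y_{t_j-\delta}=\int_0^\delta(z_{t_j+s}-z_{t_j-s})\,\mathrm ds.$$

The sets $A_j:=\{t_j-\delta\le\tau<t_j+\delta\}$ are disjoint. Hence there is a set $J$ of at least $N/4\ge2n$ nonzero indices with $|A_j|\le2|\Omega|/N$. Fix $q\in(2,\infty)$ with $V\hookrightarrow L^q(\Omega)$. The identity $z_s-z_{s'}=-G_{b_s}((b_s-b_{s'})z_{s'})$ and the bound $z_{s'}\le C$ give

$$\|D_j\|\le C\delta|A_j|^{1-1/q}\le C\delta N^{-1+1/q}\quad\text{for }j\in J.\tag{18}$$

Let $\psi_i\in C_c^\infty(K_i)$ be scaled copies of a fixed nonnegative bump, normalized by $\|\psi_i\|_V=1$. They are orthonormal in $V$ and satisfy

$$\|\psi_i\|\le Cm^{-1},\qquad\int_\Omega\psi_i\,\mathrm dx\ge C^{-1}m^{-1}N^{-1/2}.$$

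Since $f$ is affine,

$$(\nabla D_j,\nabla\psi_i)=-\big(y^+_{t_j+\delta}-2y^+_{t_j}+y^+_{t_j-\delta},\psi_i\big).$$

On $K_i$, the second difference on the right vanishes if $t_i>t_j$ and equals $D_j$ if $t_i<t_j$. On $K_j$, it equals $y_{t_j+\delta}\ge\delta/C$.

Let $T$ be the $V$-orthogonal projection onto the span of the $\psi_i$, and put $\varepsilon:=\delta m^{-1}N^{-1/2}=\frac12N^{-3/2-1/d}$. By the preceding identities and (18), we have $TD_j=-\theta_j\psi_j+E_j$ for $j\in J$, where

$$\theta_j\ge\varepsilon/C,\qquad\|E_j\|_V\le\Big(\sum_i(D_j,\psi_i)^2\Big)^{1/2}\le Cm^{-1}\|D_j\|\le C\varepsilon N^{1/q-1/2}.$$

Now (17) yields

$$4\,d_n(\mathcal M)_V\ge d_n(\{TD_j\mid j\in J\})_V\ge\varepsilon\big(C^{-1}-CN^{1/q-1/2}\big).$$

Since $q>2$, the last factor is bounded below by a positive constant for $m\ge m_0$, with $m_0$ independent of $n$. We take the smallest $m\ge m_0$ with $m^d\ge8n$.

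3) Let $Q=K$, with side length $l$, and let $\Gamma:=(2\pi/l)\mathbb Z^d$. Choose $\varrho>0$ so small that $K+\overline{B_{2\varrho}}\subset\Omega$ and that the cells of $\Gamma$ have diameter at most $1/(4\varrho)$. Here $B_\varrho$ is the open ball of radius $\varrho$ about the origin. Near $s=\varrho$, let $u$ solve

$$u''+\frac{d-1}su'=u^+,\qquad u(\varrho)=0,\quad u'(\varrho)=-1.$$

This $C^2$-function is positive to the left of $\varrho$, negative to the right, and smooth on either side. Let $\phi$ be a smooth radial cutoff with values in $[0,1]$, supported in a thin annulus and equal to one near $\partial B_\varrho$. Set

$$U:=\phi\,u(|\cdot|)+(1-\phi)\mathbb 1_{B_\varrho},\qquad H:=-\Delta U+U^+.$$

Then $U^+=\mathbb 1_{B_\varrho}U$. The function $H$ is smooth away from $\partial B_\varrho$ and vanishes near it, so $H\in C_c^\infty(B_{2\varrho})$. For $a=c=1$ and $f(\mu):=H(\cdot-\mu)$, the states are $y_\mu=U(\cdot-\mu)$.

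Let $\Sigma$ be the surface measure of $\partial B_\varrho$. The jump of the normal derivative of $U^+$ gives $(\Delta-1)U^+=\Sigma-\mathbb 1_{B_\varrho}H$. Since $\Delta U=U^+-H$, it follows that $(\Delta-1)\Delta U-\Sigma\in C_c^\infty(\mathbb R^d)$. The classical asymptotics of the Fourier transform of $\Sigma$ [16, Chapter VIII] therefore give, with a constant $C_3>0$,

$$(1+|\omega|^2)|\omega|^2\widehat U(\omega)=C_3|\omega|^{-\frac{d-1}2}\cos\Big(\varrho|\omega|-\frac{(d-1)\pi}4\Big)+\mathcal O\big(|\omega|^{-\frac{d+1}2}\big).$$

For large $S$, the cosine has modulus at least $3/4$ on a subset of $\{S\le|\omega|\le2S\}$ of volume at least $S^d/C$. Its modulus is at least $1/2$ on each cell of $\Gamma$ that meets this subset. Consequently, at least $S^d/C$ points $\omega\in\Gamma$ satisfy

$$|\omega|^2|\widehat U(\omega)|^2\ge S^{-d-5}/C.$$

We choose $S\le Cn^{1/d}$ so that there are at least $2n$ such points.

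The map $Tv:=(|\omega|\widehat v(\omega))_{\omega\in\Gamma}$ is bounded from $V$ to $\ell^2(\Gamma)$. This follows from Parseval's identity for $\nabla v$ on finitely many translates of $K$ that tile a superset of $\Omega$. Let $P$ be an orthogonal projection on $\ell^2(\Gamma)$ of complex rank at most $n$, and let $e_\omega$ be the unit sequences. Since $\widehat{y_\mu}(\omega)=\mathrm e^{-\mathrm i\omega\cdot\mu}\widehat U(\omega)$, orthogonality of the exponentials on $K$ and (17) give

$$\frac1{|K|}\int_K\|(I-P)Ty_\mu\|_{\ell^2}^2\,\mathrm d\mu=\sum_{\omega\in\Gamma}|\omega|^2|\widehat U(\omega)|^2\big(1-\|Pe_\omega\|_{\ell^2}^2\big)\ge\frac{nS^{-d-5}}C\ge\frac{n^{-5/d}}C.$$

This proves the assertion. □

**Corollary 3.3.** *If $k\le p\,\beta(p,d)$ or $p\in\{1,d\}$, the exponent (2) is optimal for $W=V$ among estimates that are uniform over data with bounded $M$. In particular, for $k=2$ and $d\le3$, the optimal exponent is $2/p$ if $(p,d)\ne(1,3)$ and $11/6$ if $(p,d)=(1,3)$.*

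*Proof.* Combine Theorems 2.6 and 3.2, noting that $\beta(1,d)=3/2+1/d$ and $\beta(d,d)=5/(2d)$. Moreover, $2\le p\,\beta(p,d)$ whenever $d\le2p$. For $d\le3$, this leaves only $(p,d)=(1,3)$. □

**Remark 3.4.** Let $V_h\subset V$ be FE spaces with $\operatorname{dist}_V(v,V_h)\to0$ for every $v\in V$. By Lemma 2.5 and the compactness of $\mathcal M$, the FE states converge uniformly on $Q$. For fixed $n$ and fixed data, their widths thus converge to $d_n(\mathcal M)_V$. The exponents in Corollary 3.3 therefore cannot be improved for FE spaces either, if the constant is to be independent of the mesh.

### 3.2 Prescribed Snapshot Parameters

Lemma 3.1 also shows that the gain in Theorem 2.6 depends on adapting the snapshots to the data.

**Proposition 3.5.** *Let $W=V$, and let $\mathcal P_\ell\subset\mathcal P=[0,1]$ be a nonempty finite set with fill distance $h_\ell$. There are data of the form (16) with $\|f_0\|_{V'}\le C$ such that*

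$$\sup_{\mu\in\mathcal P}\operatorname{dist}_V\big(y_\mu,\operatorname{span}\{y_\nu\mid\nu\in\mathcal P_\ell\}\big)\ge h_\ell/C.$$

*Proof.* Choose an interval $(t_1,t_3)\subset[0,1]\setminus\mathcal P_\ell$ of length $h_\ell$, with midpoint $t_2$. Fix three open cubes $K_i\subset K$ with disjoint closures and functions $\psi_i\in C_c^\infty(K_i)$ of integral one, all independent of $\mathcal P_\ell$. Apply Lemma 3.1 with $\tau=t_i$ on $K_i$ and $L\le C$.

On $K_i$, we have $y_{t_i}=0$ and hence $f(\mu)=\mu-t_i$. There, $-\Delta y_\mu=\mu-t_i$ if $\mu\le t_i$, and $(1-\Delta)y_\mu=\mu-t_i$ if $\mu>t_i$. In both cases, $\Delta(1-\Delta)y_\mu=(t_i-\mu)^+$ on $K_i$. The functional

$$\mathcal L(v):=\big(v,\Delta(1-\Delta)(\psi_1-2\psi_2+\psi_3)\big)$$

has norm at most $C$ on $V$ and thus satisfies

$$\mathcal L(y_\mu)=(t_1-\mu)^+-2(t_2-\mu)^++(t_3-\mu)^+.$$

It vanishes on all snapshots, while $\mathcal L(y_{t_2})=h_\ell/2$. □

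## 4 Conclusion

For $d\le3$ and $C^{1,1}$ data, the greedy RB method for (1) converges on its training set with the optimal worst-case exponent, uniformly in the Galerkin space. This exponent is twice the one provided by the fill distance estimate, except for $(p,d)=(1,3)$, where it is $11/6$. For one parameter and affine data, with $d\le3$ or $W=V$, the greedy method attains the order $\ell^{-3/2-1/d}$. Snapshot parameters fixed in advance cannot guarantee more than $\ell^{-1}$ for $W=V$.

We have not proved that (2) is optimal when $k>p\,\beta(p,d)$ and $p\notin\{1,d\}$, nor that Corollary 2.7 is optimal. For $d\ge4$ and general subspaces $W$, we only have the second value of $\gamma$ in Theorem 2.6. The analysis concerns the state equation with exact integration and does not cover mass lumping or the adjoint equation.
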